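# The Exact Minimax Regret of Lipschitz Bandits with Stochastic Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz bandit with delayed feedback, the arms form a metric space and each reward arrives after a random delay, or never. Known upper and lower bounds differ by logarithmic factors and charge for delay additively. We determine the minimax regret up to a factor $1+o(1)$. On $[0,1]$, let the noise be $\sigma$-sub-Gaussian, let a fraction $p$ of the rewards eventually arrive, and put $R_0=(3\sigma^2T^2\log(1/\delta)/p)^{1/3}$. As $T\to\infty$ and $\delta\to0$, the smallest regret that can be guaranteed with probability $1-\delta$ is asymptotic to $R_0$ until the *shortest* possible delay reaches $\frac43R_0$. Beyond that point it follows an explicit curve. We prove the corresponding law for continuum-armed bandits of every covering dimension $d\ge1$, and determine the regret on $[0,1]^d$ within $4.4\%$. We also find the exact minimax expected regret against adaptive adversaries. The main tool is a reward estimator that smooths over the ranks of the arms under the sampling distribution.

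## 1 Introduction

The multi-armed bandit models a learner who sees only the consequences of its own choices. These consequences often take time to appear. A purchase follows an advertisement by days, and a training run may take hours to finish or may crash. When the choice is a price, a dose or a hyperparameter, the arms also form a continuum on which the mean reward varies regularly. This is the Lipschitz bandit problem (Agrawal, 1995; Kleinberg et al., 2008).

Liu, Kang and Lee (2026) introduced stochastic delays into this problem. For zooming dimension $d_z$ and delay quantile function $Q$, they proved a high-probability regret bound of order
$$\min_{p\in(0,1]}\Big\{\tfrac1p\,T^{\frac{d_z+1}{d_z+2}}\big(\log\tfrac T\delta\big)^{\frac1{d_z+2}}+Q(p)\Big\},$$
and gave a lower bound whose leading term is smaller by a factor $\log T$. Bounds of this precision cannot say what a given delay costs, since they do not distinguish a delay that doubles the regret from one that leaves it unchanged. That requires the leading constant of the minimax regret, which to our knowledge was unknown for Lipschitz bandits even without delays.

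We find this constant and its dependence on the delay. Our contributions are the following.

- **The exact regret for stochastic rewards.** Let $p$ be the probability that a reward ever arrives, let $\tau_{\min}$ be the shortest possible delay, and let $R_0=(3\sigma^2T^2\log(1/\delta)/p)^{1/3}$. For delays on any scale $O(R_0)$, the minimax high-probability regret on $[0,1]$ is asymptotic to
$$
\begin{cases}R_0,&\tau_{\min}\le\frac43R_0,\\[4pt] \dfrac{\tau_{\min}}2+\dfrac23\sqrt{\dfrac{R_0^3}{3\tau_{\min}}},&\tau_{\min}\ge\frac43R_0.\end{cases}
$$
So the cost of delay is zero up to a sharp threshold, and the mean, median and maximum of the finite delays play no role. We obtain the exact law for the metrics $|x-x'|^{1/d}$ for all $d\ge1$, and bounds within a factor $1.044$ on $([0,1]^d,\ell_\infty)$.

- **The exact regret for adversarial rewards.** Against an adaptive adversary with rewards in $[0,1]$, the minimax expected regret on $[0,1]$ is asymptotic to $(T^2\log T/(4p))^{1/3}$ for every fixed delay distribution. In particular, the logarithm is necessary. This also extends to all $d\ge1$ and to growing delays.

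- **Rank smoothing.** We construct a reward estimator whose average bias and variance, under *every* sampling distribution, are asymptotically no larger than those of the optimal kernel estimator under uniform sampling. The agent can therefore concentrate on good arms at no cost in the leading constant.

## 2 Related work

**Lipschitz Bandits.** Agrawal (1995) introduced bandits with Hölder rewards on an interval, and Kleinberg (2004) found the regret exponent for stochastic and adversarial rewards. General metrics and instance-dependent rates were treated by Kleinberg et al. (2008), Podimata and Slivkins (2021), and Potfer and Perchet (2026). These works determine orders of growth. Magureanu et al. (2014) obtain exact constants in a different regime, where a finite instance is fixed and the regret is logarithmic.

For finitely many arms, Gerchinovitz and Lattimore (2016) proved high-probability lower bounds by change of measure. Bacchiocchi et al. (2026) showed that an adaptive adversary forces an extra logarithm by switching off favorable arms. Our lower bounds build on both ideas.

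Sharp constants are classical in nonparametric regression, and our cone-shaped kernel is that of Korostelev (1993) and Donoho (1994). Smoothing over ranks appears in nearest-neighbor regression (Stute, 1984). From the bandit literature we borrow optimistic estimates (Auer et al., 2002), polynomial weights (Audibert and Bubeck, 2010), kernel-based estimates (Bubeck et al., 2017) and centered rewards (Zimmert and Lattimore, 2019).

**Bandits with Delayed Feedback.** Weinberger and Ordentlich (2002) handled delay by interleaving copies of a learner, a device we use for a lower-order term. For finite stochastic bandits, Joulani et al. (2013) proved additive delay penalties, and Lancewicki et al. (2021) expressed the penalty through quantiles. The closest works are Liu, Kang and Lee (2026), described above, and Liu, Chen and Huang (2026). The latter prove $\tilde O(T^{(d_z+1)/(d_z+2)}+\sqrt D)$ bounds for stochastic and oblivious rewards under arbitrary delays of total length $D$.

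## 3 Problem Settings and Preliminaries

We consider two families of arm spaces $(\mathcal A,\mathcal D)$:

- the *interval* $[0,1]$ with $\mathcal D(x,x')=|x-x'|^{1/d}$ for real $d\ge1$, where we set $v=2$;
- the *cube* $[0,1]^d$ with the $\ell_\infty$ metric, where we set $v=2^d$.

Both have diameter $1$ and covering dimension $d$. Write $|S|$ for Lebesgue measure. A ball of radius $r$ has measure at most $vr^d$. Hence the cones $f_u(x)=(\vartheta-\mathcal D(x,u))_+$ of height $\vartheta$ satisfy, for every $x$,
$$\int_{\mathcal A} f_u(x)^2\,du\le\frac{2v\,\vartheta^{d+2}}{(d+1)(d+2)}.\tag{1}$$

In round $t\le T$ the agent plays $x_t$, and the reward $y_t$ is delivered at the end of round $t+\tau_t$. We let the reward carry its round index. (On a continuum the agent can recover the index by perturbing its arms arbitrarily little, so that none is played twice.)

The delays are $\tau_t=\lfloor\lambda\xi_t\rfloor$. Each $\xi_t$ is a copy of a fixed random variable $\xi\in[0,\infty]$, independent of the past and of the current arm and reward. The scale $\lambda>0$ may depend on $T$, and $\lambda=1$ covers every fixed delay distribution. Put
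$$p=\Pr(\xi<\infty)>0,\qquad \tau_{\min}=\lambda\operatorname{ess\,inf}\xi .$$

**Stochastic rewards.** Here $y_t=\mu(x_t)+\epsilon_t$, where $\mu:\mathcal A\to[0,1]$ is $1$-Lipschitz and the noise is i.i.d., centered and $\sigma$-sub-Gaussian. The regret is $R(T)=\sum_t(\mu^*-\mu(x_t))$, with $\mu^*=\max\mu$. Let $R^*(T,\delta)$ be the infimum of all $z$ for which some policy has $\Pr(R(T)>z)\le\delta$ on every instance. We set $\ell=\log(1/\delta)$ and assume $\ell\to\infty$ and $\ell=T^{o(1)}$. This includes the usual choice $\delta=1/T$.

**Adversarial rewards.** Before each round, an adversary who sees the whole past, including past delays, chooses a $1$-Lipschitz $\mu_t:\mathcal A\to[0,1]$. The reward $y_t\in[0,1]$ has conditional mean $\mu_t(x_t)$. The regret is $R(T)=\max_x\sum_t(\mu_t(x)-\mu_t(x_t))$, and $R^*_{\rm adv}(T)$ is its minimax expectation. In this model we set $\sigma=\frac12$ and $\ell=\frac d{d+2}\log T$.

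In both models define
$$\theta=\Big(\frac{(d+1)(d+2)\,\sigma^2\ell}{v\,p\,T}\Big)^{\frac1{d+2}},\qquad R_0=T\theta .\tag{2}$$
By (1), $\theta$ is the height of a cone about which $pT$ evenly spread observations carry $\ell$ nats of information.

The cost of delay is described by a geometric game:
$$\Gamma(\beta)=\inf_\pi\ \sup_S\Big\{\beta\int\mathcal D(x,S)\,\pi(dx)+|S|^{\frac1{d+2}}\Big\}.\tag{3}$$
Here $\pi$ ranges over distributions on $\mathcal A$, and $S$ over nonempty closed sets. The agent plays $\pi$ while it has no feedback, and $S$ is the set of nearly optimal arms. A small $S$ makes blind play expensive, while a large $S$ makes the later search expensive.

**Proposition 1.** *On either space, $\Gamma(\beta)=1$ for $\beta\le1/(d+2)$. For $d=1$,*
$$\Gamma(\beta)=1\quad\text{if }\beta\le\tfrac43,\qquad\Gamma(\beta)=\frac\beta2+\frac2{3\sqrt{3\beta}}\quad\text{if }\beta\ge\tfrac43,$$
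*and the uniform distribution on $\{\frac14,\frac34\}$ is optimal for every $\beta$.*

The proof is in Appendix D.

Throughout, $T\to\infty$ with $d$, $\sigma$ and the law of $\xi$ fixed. We also fix a small $\varepsilon>0$. Asymptotic notation may depend on $\varepsilon$, except in $O(\varepsilon)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-T^{\Omega(1)})$, which is $o(\delta)$.

Finally, $\mathcal N_0$ is a regular $\varepsilon\theta$-net of $\mathcal A$. Its size satisfies $N\asymp\theta^{-d}\asymp T\theta^2/\ell$.

## 4 Short Delays: Rank Smoothing Algorithm

The algorithm keeps a distribution $q$ on a set $\mathcal N\subseteq\mathcal N_0$ and uses each reward to update many arms. Let $\mathcal D'$ be a metric for which the mean rewards are $1$-Lipschitz. In this section $\mathcal D'=\mathcal D$.

A *smoothing rule* assigns to every $q$ of full support a random arm $X$ and random weights $(k_u)_{u\in\mathcal N}$ such that
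$$k_u\ge0,\qquad \mathbb E k_u=1,\qquad\sum_uq_uk_u=1 .$$
It has parameters $(B,V,H)$ if, for every $q$,
$$\sum_uq_u\mathbb E[k_u\mathcal D'(u,X)]\le B,\qquad\sum_uq_u\mathbb Ek_u^2\le V,\qquad \max_u k_u\le H .$$
Its *cost* is $B+\sqrt{2\sigma^2V\ell/(pT)}$. We will show that the cost bounds the regret per round.

The difficulty is that $q$ is driven by the data and can be very irregular, while the cost must be no worse than for uniform $q$.

**Rank Smoothing:** On the interval, cut $[0,1]$ into consecutive pieces $I_u$ of lengths $q_u$, in the order of the arms. For a bandwidth $h$, define
$$\kappa(z)=\frac{d+1}{2h}\big(1-|z/h|^{1/d}\big)_+,\qquad\bar\kappa(w,w')=\kappa(w-w')+\kappa(w+w')+\kappa(2-w-w').$$
Draw a rank $W$ uniformly from $[0,1]$, play the arm $X$ whose piece contains $W$, and set
$$k_u=\frac1{q_u}\int_{I_u}\bar\kappa(W,w')\,dw' .$$
Ranks are uniform whatever $q$ is, which controls $V$. The map from ranks to arms is monotone, so its increments telescope, which controls $B$. Lemma 8 shows that the cost is at most $(1+o(1))\theta$.

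---

**Algorithm 1: Rank Smoothing**

**Input:** a set $\mathcal N$, a smoothing rule, a center $m$, a block length $b$ and an exponent $\alpha\ge2$.

**Initialization:** $G^0=G^1=0\in\mathbb R^{\mathcal N}$, $\ \bar\sigma=(1+\varepsilon)\sigma$, $\ \eta=\sqrt{2p\ell/(\bar\sigma^2VT)}$, $\ a=\sqrt{NT}\,N^{-1/\alpha}$.

For each block $j=1,2,\dots$ of $b$ consecutive rounds, with $G=G^{j\bmod2}$:

1. Set $q_u=(a/(\nu-G_u))^\alpha$, where $\nu>\max_uG_u$ makes $\sum_uq_u=1$.
2. In each round $t$ of the block, draw $(x_t,k_t)$ afresh from the rule and play $x_t$.
3. At the end of block $j+1$, add to each $G_u$ the sum over the rounds of block $j$ of
$$\hat g_t(u)=\frac{\mathbb I\{\tau_t\le b\}}{p}\,k_{t,u}(y_t-m)+\mathbb E[k_u\mathcal D'(u,X)]+\frac{\eta\bar\sigma^2}{2p}\,\mathbb Ek_u^2 .$$
The expectations refer to the rule at the distribution $q$ of block $j$.

---

Every reward used in step 3 has arrived by then. Alternating between two score vectors affects only a lower-order term.

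**Theorem 2 (Regret Bound for Rank Smoothing).** *Consider adversarial rewards on the interval, with $\lambda\le T^\gamma$ for some $0\le\gamma<d/(d+2)$. Algorithm 1, with the parameters of Appendix A.2, satisfies*
$$\mathbb E R(T)\le(1+O(\varepsilon)+o(1))\,R_0 .$$

**Remark 3.** The exponent $d/(d+2)$ cannot be raised. Under a constant delay $\tau\le T$, the adversary can choose $\mu_t(x)=x$ or $1-x$ by a fair coin on each block of $\tau$ rounds. This forces regret $\Omega(\sqrt{\tau T})$, as in Weinberger and Ordentlich (2002). Stochastic rewards tolerate much longer delays, as we show next.

## 5 Long Delays: Survey, Wait and Smooth

We now allow delays as long as the regret itself. A short survey first discards all clearly bad arms. The mean reward is nearly constant on the rest, so Algorithm 1 remains stable there with very long blocks.

Divide $\mathcal A$ into a fixed number $J$ of congruent closed cells (intervals or cubes) of $\mathcal D$-diameter at most $\varepsilon$. Put $\omega=\theta^{0.6}$ and $\beta=\tau_{\min}/R_0$. Let $\pi$ attain (3) within $\varepsilon$.

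---

**Algorithm 2: Survey, Wait and Smooth**

1. **Survey.** For $n_0=\lceil T^{0.64}\rceil$ rounds, cycle through a regular $\omega/8$-net.
2. **Wait.** Play independent draws from $\pi$ until $n_1=\lceil T^{0.02}\omega^{-2}\rceil$ survey rewards have arrived from each survey point.
3. **Prune.** Let $\hat\mu(x)$ average the first $n_1$ such rewards at the survey point nearest to $x$. Set
$$m=\max_{\mathcal N_0}\hat\mu,\qquad \mathcal N=\{u\in\mathcal N_0:\hat\mu(u)\ge m-\omega/2\}.$$
Let $S$ be the union of the cells that meet $\mathcal N$, and let $\theta_S=\theta|S|^{1/(d+2)}$.
4. **Smooth.** Run Algorithm 1 with $\mathcal D'=\min\{\mathcal D,2\omega\}$, $b=\lceil T\theta^{0.96}\rceil$ and $\alpha=400(d+2)$. On the interval, use the rank rule with $h=\theta_S^d/|S|$. On the cube, use the rule of Lemma 12.

---

**Theorem 4 (Regret Bound for Survey, Wait and Smooth).** *Consider stochastic rewards with $\lambda=O(R_0)$. For large $T$, on every instance, with probability at least $1-\delta$,*
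$$R(T)\le(C+O(\varepsilon)+o(1))\,R_0\,\Gamma(\tau_{\min}/R_0).$$
*Here $C=1$ on the interval. On the cube,*
$$C=c_d:=\Big[\tfrac12\big(1+\tfrac1{d+1}\big)^{d+1}\Big]^{\frac1{d+2}}<1.044 .$$

**Remark 5.** For $d=1$ the delay distribution need not be known. The distribution $\pi$ is universal by Proposition 1, and $\omega$, $b$ and $\mathcal N_0$ can be set as if $p=1$. Elsewhere the proof only needs a value of $p$ between $\Pr(\tau_t\le b)$ and $1+o(1)$ times that probability. Counting arrivals during $2b$ extra rounds on $\mathcal N$ gives such a value w.o.p., at a cost $O(b\omega)=o(R_0)$.

## 6 Lower Bound

**Theorem 6.** *The following hold even if the delay distribution is known.*

*(a) For stochastic rewards on either space with $\lambda=O(R_0)$, we have $R^*(T,\delta)\ge(1-o(1))R_0\,\Gamma(\tau_{\min}/R_0)$.*

*(b) For adversarial rewards on the interval with any $\lambda$, we have $R^*_{\rm adv}(T)\ge(1-o(1))R_0$.*

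For (a), we choose a plateau $S$ against the agent's blind play and hide one cone on it. For (b), the adversary plants many cones and removes each one as soon as the evidence for it grows. The proofs are in Appendix C. Letting $\varepsilon\to0$ in Theorems 2 and 4 gives our main result.

**Corollary 7 (Exact Minimax Regret).** *On the interval, for every $d\ge1$,*
$$R^*(T,\delta)=(1+o(1))\;T^{\frac{d+1}{d+2}}\Big(\frac{(d+1)(d+2)\sigma^2\log(1/\delta)}{2p}\Big)^{\frac1{d+2}}\,\Gamma\Big(\frac{\tau_{\min}}{R_0}\Big)$$
*whenever $\lambda=O(R_0)$, and*
$$R^*_{\rm adv}(T)=(1+o(1))\;T^{\frac{d+1}{d+2}}\Big(\frac{d(d+1)\log T}{8p}\Big)^{\frac1{d+2}}$$
*whenever $\lambda\le T^\gamma$ with $\gamma<d/(d+2)$. On the cube with $\lambda=O(R_0)$, the ratio of $R^*(T,\delta)$ to $R_0\Gamma(\tau_{\min}/R_0)$ lies between $1-o(1)$ and $c_d+o(1)$.*

Missing feedback therefore costs the factor $p^{-1/(d+2)}$. Uniform and geometric delays starting at zero have $\tau_{\min}=0$. For stochastic rewards on the interval they cost nothing to first order, even when their mean is a large constant multiple of the regret.

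## 7 Conclusion

We determined the minimax regret of continuum-armed Lipschitz bandits with stochastic delays up to a factor $1+o(1)$, for stochastic and for adaptive rewards. In the stochastic case the delay distribution enters through two numbers: the probability of arrival and the shortest possible delay. The second matters only beyond a sharp threshold, because the instances that punish blind play differ from those that make the search hard.

**Limitation:** The bounds are worst-case and do not adapt to the zooming dimension. The stochastic result concerns $\delta\to0$ and $\lambda=O(R_0)$, and does not give the constant for expected regret. On cubes with $d\ge2$, a gap below $4.4\%$ remains. The error terms vanish slowly, and we make no claim about performance at moderate horizons.

## A Analysis of Rank Smoothing

*Proof sketch.* Lemma 8 computes the cost of the rank rule. Lemma 9 shows that the estimates rarely undervalue an arm. Lemma 10 shows that the weights compete with the best estimated arm up to $O(\sqrt{NT})=O(R_0/\sqrt\ell)=o(R_0)$. Lemma 11 combines the last two.

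### A.1 Some Useful Lemmas

**Lemma 8.** *On the interval, let $S\supseteq\mathcal N$ be a union of cells, and let $\theta_S=\theta|S|^{1/(d+2)}$. Suppose that either $\mathcal D'=\min\{\mathcal D,2\omega\}$, or $\mathcal D'=\mathcal D$ and $S=\mathcal A$. Then the rank rule with $h=\theta_S^d/|S|$ is a smoothing rule with $V\asymp N$, $H=O(N)$ and cost at most $(1+o(1))\theta_S$.*

*Proof.* Since $|S|\ge1/J$, we have $h\asymp\theta^d\asymp1/N$. Direct integration gives
$$\int\kappa=1,\qquad\int|z|^{1/d}\kappa(z)\,dz=\frac{d}{d+2}h^{1/d},\qquad\int\kappa^2=\frac{d+1}{(d+2)h}.$$

Let $\tilde W$ be uniform on the circle $\mathbb R/2\mathbb Z$, and let $Z$ be independent with density $\kappa$. Let $W$ and $W'$ be the distances of $\tilde W$ and $\tilde W+Z$ from $0$. Both are uniform on $[0,1]$, and their joint density is $\bar\kappa$. This gives $\mathbb Ek_u=1$ and $\sum_uq_uk_u=1$. Also $k_u\le3\kappa(0)=O(N)$.

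The two reflected terms of $\bar\kappa$ are supported on a set of area $O(h^2)$. Jensen's inequality therefore gives
$$\sum_uq_u\mathbb Ek_u^2\le\iint\bar\kappa^2\le\frac{d+1}{(d+2)h}+O(1)=:V .$$

A point $w$ can separate $W$ from $W'$ only if the arc from $\tilde W$ to $\tilde W+Z$ contains $w$ or $-w$. Given $Z$, this has probability at most $|Z|$. Summing over jumps, every nondecreasing step function $\psi$ satisfies
$$\mathbb E\big[\,|\psi(W)-\psi(W')|\;\big|\;Z\big]\le|Z|\,(\psi(1)-\psi(0)).\tag{4}$$

Let $X$ and $X'$ be the arms whose pieces contain $W$ and $W'$. Then $\sum_uq_u\mathbb E[k_u\mathcal D'(u,X)]=\mathbb E\mathcal D'(X,X')$. Let $\phi(x)=|S\cap[0,x]|$, and let $\iota(x)$ be the index of the leftmost cell of $S$ containing $x$. For $x,x'\in\mathcal N$,
$$\mathcal D'(x,x')\le|\phi(x)-\phi(x')|^{1/d}+2\omega|\iota(x)-\iota(x')| .$$
Both $\phi(X)$ and $\iota(X)$ are nondecreasing step functions of $W$, with total increase at most $|S|$ and $J$ respectively. By (4) and the concavity of $z\mapsto z^{1/d}$,
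$$\mathbb E\mathcal D'(X,X')\le\mathbb E(|S||Z|)^{1/d}+2\omega Jh=\frac d{d+2}\theta_S+o(\theta)=:B .$$

Finally, (2) with $v=2$ gives $\sqrt{2\sigma^2V\ell/(pT)}=(1+o(1))\frac2{d+2}\theta_S$. ∎

The next three lemmas concern Algorithm 1, run for at most $T$ rounds with any smoothing rule that plays in a set $\mathcal X\supseteq\mathcal N$. They assume the following, for some $\rho\le1$ and some constant $c\in(0,1)$.

- **(A1)** On $\mathcal X$, each $\mu_t$ is $1$-Lipschitz for $\mathcal D'$, with $\mathcal D'\le\rho$ and $|\mu_t-m|\le\rho$. Given the past and $(x_t,k_t)$, the variable $y_t-\mu_t(x_t)$ is centered and $\sigma$-sub-Gaussian, and $\mathbb E(y_t-m)^2\le(1+o(1))\sigma^2$.
- **(A2)** $\Pr(\tau_t\le b)=rp$ with $1-o(1)\le r\le1$.
- **(A3)** $T^c\le N\le T$, $\ V\asymp N$, $\ \eta H\le\min\{\rho,T^{-c}\}$, $\ b\le T^{1-c}$, $\ b\rho^2\le NT^{-c}$, and $\alpha=10/c$.

Let $\mathbb E_t$ condition on $\mu_t$ and on everything generated before round $t$. Write
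$$g_t=r(\mu_t-m),\qquad Y_{t,u}=\mathbb I\{\tau_t\le b\}\,k_{t,u}(y_t-m)/p .$$

**Lemma 9.** *For large $T$, the variable $\zeta_u=\eta\sum_t(g_t(u)-\hat g_t(u))$ satisfies $\mathbb Ee^{\zeta_u}\le1$ for each $u\in\mathcal N$.*

*Proof.* Since $g_t$ is $1$-Lipschitz and $\mathbb Ek_u=1$,
$$\mathbb E_tY_{t,u}=\mathbb E[k_ug_t(X)]\ge g_t(u)-\mathbb E[k_u\mathcal D'(u,X)].$$
Also $\mathbb E_tY_{t,u}^2\le(1+o(1))\sigma^2\mathbb Ek_u^2/p$.

Apply $e^{-z}\le1-z+z^2/2+|z|^3e^{|z|}$ with $z=\eta Y_{t,u}$. The tails are sub-Gaussian and $\eta H\to0$, so the last term has expectation $O(\eta^3H\,\mathbb Ek_u^2)=o(\eta^2\mathbb Ek_u^2)$. As $\bar\sigma>\sigma$, for large $T$,
$$\mathbb E_te^{-\eta Y_{t,u}}\le\exp\Big(-\eta\,\mathbb E_tY_{t,u}+\frac{\eta^2\bar\sigma^2}{2p}\mathbb Ek_u^2\Big).$$
Thus $\mathbb E_te^{\eta(g_t(u)-\hat g_t(u))}\le1$, and we iterate over $t$. ∎

**Lemma 10.** *Let $q_t$ be the distribution used in round $t$. W.o.p.,*
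$$\max_u\sum_t\hat g_t(u)\le\sum_t\langle q_t,\hat g_t\rangle+O(\sqrt{NT}).$$

*Proof.* Define
$$\Phi(G)=\min_{\nu>\max_uG_u}\Big\{\nu+\frac{a^\alpha}{\alpha-1}\sum_u(\nu-G_u)^{1-\alpha}\Big\}.$$
Then $\Phi(G)\ge\max_uG_u$, and the choice $\nu=\sqrt{NT}$ gives $\Phi(0)\le2\sqrt{NT}$. The minimizer is the $\nu$ of step 1, for which $\nu-G_u=aq_u^{-1/\alpha}\ge a$. Keeping this $\nu$ and applying Taylor's theorem, we get, whenever $\|\Xi\|_\infty\le a/2$,
$$\Phi(G+\Xi)\le\Phi(G)+\langle q,\Xi\rangle+\frac{\alpha2^\alpha}a\sum_uq_u^{1+1/\alpha}\Xi_u^2.\tag{5}$$

*The updates are small.* Let $\Xi_u$ be the sum of $\hat g_t(u)$ over a block. By (A1) and (A3), $|\mathbb E_t\hat g_t(u)|=O(\rho)$. Hence $\Xi_u=U_u+O(b\rho)$, where $U_u$ is the block sum of $Y_{t,u}-\mathbb E_tY_{t,u}$.

Put $H_u=\min\{H,1/q_u\}$. Since $k_u\le H_u$ and $\mathbb Ek_u=1$, there is a constant $C_0$ with $\mathbb E_t|Y_{t,u}|^i\le i!\,C_0^iH_u^{i-1}$ for all $i\ge2$. Let $z=T^{c/10}$. Bernstein's inequality for martingales shows that w.o.p., for all blocks and all $u$,
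$$|U_u|=O\big(\sqrt{bH_uz}+H_uz\big).\tag{6}$$

From (A3) and $1/\eta=O(\sqrt{NT})$ we have
$$b\rho\le\sqrt{NT}\,T^{-c},\qquad H=O(\sqrt{NT}\,T^{-c}),\qquad bH\le b\rho/\eta=O(NT^{1-c}).$$
Under (6), it follows that $\|\Xi\|_\infty=O(\sqrt{NT}\,T^{-0.45c})$. Since $a\ge\sqrt{NT}\,T^{-c/10}$, inequality (5) applies to every block.

*The quadratic terms are small.* There are at most $2T/b$ blocks. The $O(b\rho)$ parts contribute $O(Tb\rho^2/a)=O(\sqrt{NT})$ in total.

For the remaining parts, let $\Lambda_j=a^{-1}\sum_uq_u^{1+1/\alpha}U_u^2$ in block $j$. By concavity,
$$a^{-1}\sum_uq_u^{1/\alpha}\le a^{-1}N^{1-1/\alpha}=\sqrt{N/T}.$$
Given the past at the start of the block, $\mathbb EU_u^2=O(b/q_u)$. So $\Lambda_j$ has conditional mean $O(b\sqrt{N/T})$.

Under (6), $q_uU_u^2=O(bz+Hz^2)=O(T^{1-0.8c})$. So $\Lambda_j\le\bar\Lambda$ for a deterministic $\bar\Lambda\asymp\sqrt{NT}\,T^{-0.8c}$. Using $e^s\le1+2s$ on $[0,1]$ block by block,
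$$\mathbb E\exp\Big(\sum_j\min\{\Lambda_j/\bar\Lambda,1\}\Big)\le\exp\big(O(\sqrt{NT}/\bar\Lambda)\big).$$
Markov's inequality and (6) now give $\sum_j\Lambda_j=O(\sqrt{NT})$ w.o.p.

Telescoping (5) for $G^0$ and for $G^1$, and adding the results, proves the lemma. ∎

**Lemma 11.** *W.o.p., for all $u\in\mathcal N$,*
$$r\sum_t(\mu_t(u)-\mu_t(x_t))\le TB+\frac{\ell+\zeta_u}\eta+o(R_0).$$
*Moreover, $TB+2\ell/\eta$ is at most $(1+\varepsilon)T$ times the cost of the rule.*

*Proof.* Since $\sum_uq_uk_u=1$ and $\eta\bar\sigma^2V/(2p)=\ell/(\eta T)$,
$$\langle q_t,\hat g_t\rangle\le\mathbb I\{\tau_t\le b\}\frac{y_t-m}p+B+\frac\ell{\eta T}.$$
The first term on the right, minus $g_t(x_t)$, is a martingale difference with sub-Gaussian parameter $O(1)$. These differences sum to at most $\sqrt{NT}$, except with probability $e^{-\Omega(N)}$. Combine this with Lemma 10, the definition of $\zeta_u$, and $\sqrt{NT}=o(R_0)$.

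The last claim follows from $2\ell/\eta=\sqrt{2\bar\sigma^2V\ell T/p}$. ∎

### A.2 Proof of Theorem 2

Take $\mathcal X=\mathcal N=\mathcal N_0$, $m=\frac12$, $h=\theta^d$ and $\rho=1$. Take $b=\lceil T^{\gamma'}\rceil$ with $\gamma<\gamma'<d/(d+2)$.

Condition (A1) holds because $|y_t-\frac12|\le\frac12$. Condition (A2) holds because $b/\lambda\to\infty$. Since $N=T^{d/(d+2)+o(1)}$ and $\eta H=O(\eta N)=O(\theta)$, condition (A3) holds for a small constant $c$ and $\alpha=10/c$.

By Lemma 9 and Jensen's inequality,
$$\mathbb E\max_u(\zeta_u)_+\le\log(N+1)=(1+o(1))\ell .$$
Lemmas 8 and 11 then bound the expected regret against $\mathcal N_0$ by $(1+\varepsilon+o(1))R_0$. The exceptional event contributes $o(1)$, since the regret is at most $T$. Passing from $\mathcal N_0$ to $\mathcal A$ adds at most $\varepsilon R_0$. ∎

## B Analysis of Survey, Wait and Smooth

*Proof sketch.* The survey costs $o(R_0)$. Waiting costs about $\tau_{\min}\int\mathcal D(x,S)\,d\pi$, and smoothing costs about $R_0|S|^{1/(d+2)}$. The same set $S$ appears in both, so (3) bounds their sum.

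### B.1 Some Useful Lemmas

Let $\mathcal X$ be the set of arms within $\mathcal D$-distance $\omega/4$ of $\mathcal N$.

**Lemma 12.** *On the cube there is a smoothing rule that plays in $\mathcal X$ and has $V\asymp N$, $H=N\theta^{-0.45}$ and cost at most $(c_d+o(1))\theta_S$.*

*Proof.* Tile $\mathbb R^d$ by boxes of side $2w\theta_S$ with a uniformly random shift, where $w^{d+2}=\frac{d+1}{2(d+2)}$. Group the points of $\mathcal N$ by box. Merge all groups of $q$-mass below $1/H$ into the heaviest group, which keeps its box.

Choose a group $A$ with probability $q(A)$. Play the center of its box, projected onto $\mathcal A$, and set $k_u=\mathbb I\{u\in A\}/q(A)$. This is a smoothing rule with $k_u\le H$. It plays in $\mathcal X$ because $\theta=o(\omega)$.

The sum $\sum_uq_u\mathbb Ek_u^2$ is the expected number of groups, so we may take $V=(1+o(1))|S|(2w\theta_S)^{-d}$.

A fixed point has expected distance $\frac d{d+1}w\theta_S$ from the center of its own box, and projection does not increase this distance. The merged mass is at most $N/H=\theta^{0.45}$, which adds at most $2\omega\theta^{0.45}=o(\theta)$ to $B$. By (2), the cost is
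$$(1+o(1))\,\theta_S\Big(\frac{dw}{d+1}+\sqrt{\frac{2w^{-d}}{(d+1)(d+2)}}\Big)=(1+o(1))\,\theta_S\,\frac{d+2}{d+1}\,w=(c_d+o(1))\theta_S .\qquad∎$$

The bound $c_d<1.044$ follows by evaluation for $d\le5$, and from $c_d\le(e/2)^{1/(d+2)}$ for $d\ge6$.

**Lemma 13.** *W.o.p., the wait lasts at most $\lceil\tau_{\min}+\varepsilon\lambda\rceil$ rounds and $\|\hat\mu-\mu\|_\infty\le\omega/4$.*

*Proof.* Since $\omega^{d+2}=T^{-0.6+o(1)}$, each survey point is played $\Theta(n_0\omega^d)=T^{0.04+o(1)}\omega^{-2}$ times. Each delay is at most $\tau_{\min}+\varepsilon\lambda$ with probability at least $\Pr(\xi\le\operatorname{ess\,inf}\xi+\varepsilon)$, a positive constant. A Chernoff bound gives the first claim.

The delays are independent of the noise. So w.o.p. every average of $n_1$ rewards is within $\omega/8$ of its mean, and the Lipschitz property gives the second claim. ∎

### B.2 Proof of Theorem 4

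Work on the event of Lemma 13. The best point $u^*$ of $\mathcal N_0$ then lies in $\mathcal N$, and every point of $\mathcal N$ has gap at most $\omega+\varepsilon\theta$. On $\mathcal X$ we have $|\mu-m|\le\omega$, so $\mu$ is $1$-Lipschitz there for $\mathcal D'$.

*Survey.* The regret is at most $n_0=o(R_0)$, because $R_0=\Omega(T^{2/3})$.

*Wait.* Every point of $S$ is within $\varepsilon$ of $\mathcal N$, so $\mu^*-\mu(x)\le\mathcal D(x,S)+\varepsilon+o(1)$ for all $x$. Apply Hoeffding's inequality to the gaps of the first $\lceil\tau_{\min}+\varepsilon\lambda\rceil=O(R_0)$ draws from $\pi$. W.o.p. the regret of this stage is at most
$$\tau_{\min}\int\mathcal D(x,S)\,\pi(dx)+(O(\varepsilon)+o(1))R_0 .$$

*Smooth.* Condition on the first three steps, and take $\rho=\theta^{0.54}$ and $c=0.025/(d+2)$.

- Condition (A1) holds because $2\omega\le\rho$ and $\mathbb E(y_t-m)^2\le\sigma^2+\omega^2$.
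- Condition (A2) holds because $b/\lambda\to\infty$.
- Condition (A3) holds because $\eta N\asymp\theta$ gives $\eta H=O(\theta^{0.55})$, while $b\rho^2/N=O(\ell\theta^{0.04})$ and $\theta=T^{-1/(d+2)+o(1)}$.

By Lemma 9, $\zeta_{u^*}\le\ell+\log2$ except with probability $\delta/2$. Lemma 11, with Lemma 8 or 12, then bounds the regret of this stage by
$$(1+\varepsilon)\,C\,R_0|S|^{1/(d+2)}+\varepsilon R_0+o(R_0).$$

By the choice of $\pi$, the three bounds sum to at most $(C\,\Gamma(\beta)+O(\varepsilon)+o(1))R_0$. This is the claimed bound, since $\Gamma\ge1$. The total failure probability is $\delta/2+o(\delta)\le\delta$. ∎

## C Analysis of Lower Bound

### C.1 Proof of Theorem 6(a)

Fix a policy, take $\varepsilon<\frac14$, and let the noise be Gaussian with variance $\sigma^2$. The ratio $\beta=\tau_{\min}/R_0$ is bounded.

*The plateau.* Let $\mathcal S$ be the finite family of nonempty unions of cells. Replacing a closed set by the union of the cells that meet it does not decrease its measure, and decreases distances to it by at most $\varepsilon$. So restricting the supremum in (3) to $\mathcal S$ loses at most $\beta\varepsilon$.

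No feedback arrives during the first $\lfloor\tau_{\min}\rfloor$ rounds. The empirical distribution $\hat\pi$ of the arms played in them therefore depends only on the agent's random seed. (If there are no such rounds, choose $\hat\pi$ arbitrarily.) Hence there is a fixed $S\in\mathcal S$ such that, with probability at least $1/|\mathcal S|$,
$$\beta\int\mathcal D(x,S)\,\hat\pi(dx)+|S|^{1/(d+2)}\ge\Gamma(\beta)-\beta\varepsilon.\tag{7}$$

*The instances.* Let $\mu_0(x)=(1-\varepsilon)(1-\mathcal D(x,S))$, and use cones of height $\vartheta=(1-\varepsilon)\theta|S|^{1/(d+2)}$. Let $S^\circ$ consist of the points whose ball of radius $2\theta/\varepsilon$ lies in $S$. Then $|S^\circ|=(1-o(1))|S|$.

For $u\in S^\circ$ put $\mu_u=\mu_0+f_u$. This takes values in $[0,1]$ for large $T$. It is $1$-Lipschitz on pairs of points that both lie in $S$, and on pairs that both lie outside the cone. Any other pair has $\mathcal D\ge\theta/\varepsilon$, so its values differ by at most $(1-\varepsilon)\mathcal D+\theta\le\mathcal D$.

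*Change of measure.* Let $P_0$ and $P_u$ be the laws, under $\mu_0$ and $\mu_u$, of the seed, the delays and the rewards with finite delay. Then $\log(dP_u/dP_0)=M_u-K_u$, where
$$K_u=\sum_{t:\tau_t<\infty}\frac{f_u(x_t)^2}{2\sigma^2}$$
and $M_u$ is a $P_0$-martingale with conditionally Gaussian increments and total conditional variance $2K_u$.

Draw $u$ uniformly from $S^\circ$, independently of a trajectory from $P_0$. We use three facts.

1. With probability $1-o(1)$, at most $(1+o(1))pT$ delays are finite. By (1) and (2), the average of $K_u$ over $u$ is then at most $(1+o(1))(1-\varepsilon)^{d+2}\ell\le(1-2\varepsilon)\ell$. By Markov's inequality, $K_u\le(1-\varepsilon)\ell$ for at least an $\varepsilon$ fraction of the points $u$.
2. The exponential martingale inequality gives $P_0(M_u<-\varepsilon\ell/2,\ K_u\le\ell)\le e^{-\varepsilon^2\ell/16}=o(1)$.
3. The average of $\sum_tf_u(x_t)$ over $u$ is $O(T\theta^{d+1})=o(R_0)$. So $\sum_tf_u(x_t)\le\varepsilon R_0$ with probability $1-o(1)$.

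Consequently there are a fixed $u$ and an event $E$ with $P_0(E)\ge\varepsilon/(2|\mathcal S|)$ on which (7) holds, $M_u-K_u\ge-(1-\varepsilon/2)\ell$, and $\sum_tf_u(x_t)\le\varepsilon R_0$. Since $\ell\to\infty$,
$$P_u(E)\ge\frac\varepsilon{2|\mathcal S|}\,e^{-(1-\varepsilon/2)\ell}>\delta .$$

On $E$, the regret for $\mu_u$ is
$$T\vartheta+(1-\varepsilon)\sum_t\mathcal D(x_t,S)-\sum_tf_u(x_t)\ \ge\ (\Gamma(\beta)-O(\varepsilon)-o(1))R_0 .$$
Letting $\varepsilon\to0$ completes the proof. ∎

### C.2 Proof of Theorem 6(b)

*The adversary.* Split $[0,1]$ into $n=\lfloor\varepsilon\theta^{-d}\rfloor$ equal bins, so that $\log n=(1+o(1))\ell$. Independently for each bin, plant a cone with probability $\varepsilon^3$. Its height is $\vartheta=(1-2\varepsilon)\theta$, and its apex is uniform on the middle $1-2\varepsilon$ fraction of the bin. Each cone is supported in its own bin.

All bins start *live*. The function $\mu_t$ is $\frac12$ plus the maximum of zero and the cones planted in live bins, so it is $1$-Lipschitz. Rewards are Bernoulli. For bin $j$, define
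$$w_{t,j}=\mathbb E_u\prod_s\big(1+2(2y_s-1)f_u(x_s)\big).$$
Here $u$ has the apex distribution of the bin, and the product runs over the rounds $s<t$ with $\tau_s<\infty$ in which the bin was live. The bin dies permanently once $w_{t,j}\ge\varepsilon^{-2}$.

Let $\mathcal F_t$ be generated by the agent's seed, the earlier delays and the earlier rewards with finite delay. It determines $x_t$ and the set of live bins. The likelihood factorizes over bins. So, given $\mathcal F_t$, the bins are independent, and bin $j$ is planted with probability
$$\frac{\varepsilon^3w_{t,j}}{1-\varepsilon^3+\varepsilon^3w_{t,j}} .$$
For a live bin this lies between $\varepsilon^3w_{t,j}/2$ and $2\varepsilon$. The agent's expected total reward is therefore at most $T/2+2\varepsilon R_0$.

*Few bins die.* Given that bin $j$ is not planted, $w_{t,j}$ is a nonnegative martingale with mean $1$. So each bin dies with probability at most $\varepsilon^3+\varepsilon^2$. By Markov's inequality, with probability at least $1-2\varepsilon$ at most $\varepsilon n$ bins die.

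*Some cone survives.* Jensen's inequality gives $\sum_j\log w_{T+1,j}\ge\sum_tL_t$. Here
$$L_t=\mathbb E_u\log\big(1+2(2y_t-1)f_u(x_t)\big)$$
if $\tau_t<\infty$ and the bin of $x_t$ is live, with $u$ drawn in that bin, and $L_t=0$ otherwise.

The conditional mean of $y_t$ is at least $\frac12$. So (1) and (2) give
$$\mathbb E[L_t\mid\mathcal F_t]\ge\frac p2\,\mathbb E_u\log\big(1-4f_u(x_t)^2\big)\ge-(1+o(1))(1-2\varepsilon)^2\,\frac{n\ell}T .$$
Also $|L_t|=O(\theta)$ and $\theta\sqrt T=o(n)$. By Azuma's inequality, with probability $1-o(1)$,
$$\sum_j\log w_{T+1,j}\ge-(1+o(1))(1-2\varepsilon)^2\,n\ell .$$

Each dead bin contributes at most $\log(2\varepsilon^{-2})=O(1)$ to this sum. When at most $\varepsilon n$ bins are dead, the AM–GM inequality therefore yields
$$\sum_{j\text{ live}}w_{T+1,j}\ge(1-\varepsilon)\,n\,e^{-(1-2\varepsilon)\ell}\to\infty .$$
Given $\mathcal F_{T+1}$, the probability that no live bin is planted is at most $\exp(-\frac{\varepsilon^3}2\sum_{j\text{ live}}w_{T+1,j})$, which is then $o(1)$.

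So with probability at least $1-2\varepsilon-o(1)$, some apex has mean reward $\frac12+\vartheta$ in every round. In all cases $\mu_t\ge\frac12$. Hence
$$\mathbb ER(T)\ge(1-2\varepsilon-o(1))\,T\vartheta-2\varepsilon R_0,$$
and we let $\varepsilon\to0$. ∎

## D Proof of Proposition 1

Taking $S=\mathcal A$ shows $\Gamma\ge1$. Write $s=|S|$. For uniform $\pi$ we have $\int\mathcal D(x,S)\,d\pi\le1-s$, and concavity gives $s^{1/(d+2)}\le1-\frac{1-s}{d+2}$. This proves the first claim.

Now let $d=1$ and $\beta\ge\frac43$. We use $\max_{s\ge0}(s^{1/3}-zs)=\frac2{3\sqrt{3z}}$, attained at $s=(3z)^{-3/2}$. Put $w=\frac2{3\sqrt{3\beta}}$.

*Lower bound.* For every $x$, the distances to $[0,s]$ and to $[1-s,1]$ sum to at least $1-2s$. So against any $\pi$, one of these two sets yields at least $\beta(\frac12-s)+s^{1/3}$. The choice $s=(3\beta)^{-3/2}\le\frac18$ gives $\Gamma(\beta)\ge\beta/2+w$.

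*Upper bound.* Let $r_1$ and $r_2$ be the distances from $\frac14$ and $\frac34$ to $S$, and let $\bar r=(r_1+r_2)/2$.

If $r_1,r_2\le\frac14$, then $S$ misses two disjoint subintervals of total length $4\bar r$, so $\bar r\le\frac14-\frac s4$.

Otherwise, by symmetry, $r_1>\frac14$, and $e=\min S=\frac14+r_1>\frac12$. There are two cases.

- If $e<\frac34$, then $S\subseteq[e,1]$ misses a subinterval of $[e,1]$ of length $2r_2$. Thus $s\le\frac34-r_1-2r_2$, and $\bar r\le\frac38-\frac s2$.
- If $e\ge\frac34$, then $\bar r=e-\frac12\le\frac12-s$.

Maximizing over $s$ in each of the three cases gives
$$\beta\bar r+s^{1/3}\le\max\Big\{\frac\beta4+2w,\ \ \frac{3\beta}8+\sqrt2\,w,\ \ \frac\beta2+w\Big\}=\frac\beta2+w,$$
where the equality uses $w\le\frac13\le\frac\beta4$.

At $\beta=\frac43$ this value is $1$. The payoff in (3) is nondecreasing in $\beta$, so the same $\pi$ gives $\Gamma(\beta)=1$ for all $\beta\le\frac43$. ∎
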